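# The Minimax Batch Size for Interacting Particle Diffusion with Unbounded Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a black-box pair force are needed to sample, in total variation, the joint trajectories of $n$ diffusing particles in discrete time. The force has a bounded conditional $p$-th moment, and the locations of its large values are unknown. Fix the time step, the horizon and the moment bound. For $p>2$, order $n^{1/(2p-2)}$ evaluations per particle and step are necessary and sufficient among all adaptive algorithms. If the dimension tends to infinity, at any rate, we find the exact limit of the minimax error, and a random batch method attains it. The exponent jumps at $p=2$, where a small error costs order $n$ evaluations. For $p<2$, direct summation is asymptotically optimal for antisymmetric forces. Finally, for bounded forces and a small time step, Nagaraj's covariance corrected method has threshold $n^{1/4}$, below its known sufficient batch size $n^{1/3}$. After truncation it has the optimal rate for $2<p\le3$, but not for $p>3$.

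## 1. Introduction

Particle systems with pairwise forces model plasmas, vortices and swarms, and they underlie several sampling algorithms. Advancing $n$ particles by one step takes order $n^2$ force evaluations if done directly. The forces of interest are often unbounded, so a few pairs can matter much more than the rest. We ask how much of the quadratic cost is unavoidable when those pairs are not known in advance.

### 1.1. Random Batches and Indistinguishable Trajectories

The random batch method of Jin, Li and Liu [4] lets each particle interact with $B$ random partners. Nagaraj [8] removed an estimate of the batch covariance from the injected noise, a correction also studied for Langevin sampling in [11]. The resulting method, CovRBM, has nearly the correct joint path law when $B\gg n^{1/3}$, up to logarithms and with the other parameters fixed. Das, Nagaraj and Raj [2] obtain the same exponent. These results need bounded forces. Singularities are treated in [8] by summing exactly over a known set of dangerous pairs. The kernel splitting of [6] also uses their location.

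The closest lower bounds concern a single sample drawn using stochastic gradients. Chen, Chewi, Daskalakis and Rakhlin [1, Proposition 4.1] show that accuracy $\varepsilon$ costs $\Omega(\varepsilon^{-1/(p-1)})$ queries under a $p$-th moment bound, and match this for $p=2$ up to logarithms. Ou and Wang [9] give the tight order for $p=2$ in fixed dimension. We borrow their device of hiding a drift in rare large values. In our problem the accuracy is constant, and an algorithm may share its budget among all particles and times.

### 1.2. The Cost of Unknown Singularities

For a fixed small time step, fixed horizon and fixed small error, our results under a $p$-th moment bound are as follows.

| Moments | Optimal order of evaluations per particle and step | Attained by |
|---|---|---|
| $1\le p\le2$ | $n$ | direct summation |
| $2<p\le3$ | $n^{1/(2p-2)}$ | truncated CovRBM, or TailRBM (Section 3) |
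| $p>3$ | $n^{1/(2p-2)}$ | TailRBM, while CovRBM needs $n^{1/4}$ |

Thus the exponent $1/3$ in [8] improves to $1/4$ for CovRBM, and no further. If instead the exponent $1/3$ is kept, boundedness can be weakened to $5/2$ moments, and no algorithm can do with fewer.

**Remark 1.1.** We count force evaluations only, and the target is the Euler chain, as in [8]. The hard kernels in our minimax bounds depend on $n$, and for $p>2$ they are not translation invariant. The bounds do not restrict methods that exploit a known formula for the force. For $p>2$ in fixed dimension, we determine the optimal budget only up to a factor depending on $p$.

### 1.3. Organization

Section 2 defines the model and Section 3 constructs the optimal method. The theorems are stated in Section 4 and proved in Section 5, using the lemmas of Section 6 and the one-step estimate of Section 7.

## 2. Notation and Problem Setup

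For $i\in[n]$ and $0\le t<T$, the particles $X_t^i\in\mathbb R^d$ follow

$$X_{t+1}^i=X_t^i+\alpha g_t^i(X_t^i)+\frac{\alpha}{n}\sum_{j=1}^nK_t^{ij}(X_t^i,X_t^j)+\sqrt\alpha\,\sigma Z_t^i .$$

The $Z_t^i$ are independent standard Gaussians, and the forces are measurable and finite. Let $P$ be the law of $(X_0,\dots,X_T)$. With $M$ the size of the force (Assumption 1 below), put

$$N=nT,\qquad \theta=M\sqrt\alpha/\sigma,\qquad \eta=\theta^pB^{1-p}.$$

After rescaling space and forces, **we take $\alpha=\sigma=1$ and $M=\theta$.** Write

$$Y_t^{ij}=K_t^{ij}(X_t^i,X_t^j),\qquad \mu_t^i=\frac1n\sum_jY_t^{ij},\qquad W_t^i=X_{t+1}^i-X_t^i-g_t^i(X_t^i).$$

We call $(t,i)$ a *row*, with entries $(Y_t^{ij})_{j\in[n]}$. Given $X_0,\dots,X_t$, the increments $W_t^i$ are independent with laws $\mathcal N(\mu_t^i,I)$.

An *algorithm with budget $B$* knows all parameters, the external forces and the initial law. It makes at most $NB$ evaluations $K_t^{ij}(x,x')$, at arbitrary adaptively chosen indices and points. Randomness and all other computation are free. It outputs trajectories, whose law we denote by $\hat P$.

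CovRBM, with Option II of [8], draws independent uniform entries $(Y_k)_{k\le B}$ and $(Y_k',Y_k'')_{k\le B'}$ of each row. Its increment is

$$\frac1B\sum_{k=1}^BY_k+(I-S)_+^{1/2}Z,\qquad S=\frac1{2BB'}\sum_{k=1}^{B'}(Y_k'-Y_k'')^{\otimes2}.$$

**Notation.** Let $\gamma=\mathcal N(0,I)$ have density $\phi$, and let $\|\cdot\|_k$ be the norm of $L^k(\gamma)$. The Euclidean norm of a vector or tensor is $|\cdot|$. The variable $G$ is a standard real Gaussian with distribution function $\Phi$. Set

$$\Psi(x)=2\Phi(x/2)-1,\qquad m(a)=\mathbb E\max(G,a),\qquad s(a)^2=\operatorname{Var}\max(G,a),$$

$$c_p=\max_{a\in\mathbb R}\ s(a)\,m(a)^{p-1},\qquad c_p'=\Big(\frac2\pi\Big)^{p/2}\frac{(p-1)^{p-1}}{p^p}.$$

For $p>1$ the maximum exists, because the product tends to zero as $a\to\pm\infty$. Constants never depend on $d$.

## 3. Tail Corrected Random Batch Method (TailRBM)

Fix $p>2$ and an integer order $r\ge1$. For a large integer $B$, let

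$$\tau=B^{-1/(8p)},\qquad b=\lceil\sqrt\tau B\rceil,\qquad B_1=B-(r+1)b=(1-o(1))B.$$

In each row, independently, draw $B$ uniform entries with replacement. Replace any value of norm above $B\log B$ by zero. Call a remaining value *large* if its norm exceeds $\tau B$.

### 3.1. Accounting for Small Forces

Divide the first $(r+1)b$ values into blocks of size $b$. Let $A_0,\dots,A_r$ be the block means, with large values counted as zero. Put $V_k=A_k-A_0$ and

$$H(z)=\sum_{k=0}^r\frac{(-1)^k}{k!}\,\frac{\partial_{V_1}\cdots\partial_{V_k}\phi(z)}{\phi(z)}.$$

Then $\int H\,d\gamma=1$. Given $A_0$, the function $H\phi$ is an unbiased estimate of a Taylor polynomial of a shifted Gaussian density. Estimating powers by independent products is familiar from Bernoulli factories [1, 5]. Sampling from the positive part of a signed kernel, as we do below, follows [7].

### 3.2. Accounting for Large Forces

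On seeing a large value $B_1y$, we would like to tilt the noise by $1+\langle y,z\rangle$. This function takes negative values, so we replace it by a probability density. Since $m$ increases from $0$ to $\infty$, there is a unique $a$ with $m(a)=1/|y|$. Define

$$f_y(z)=\big(a|y|+\langle y,z\rangle\big)_+ .$$

Writing $G=-\langle y,z\rangle/|y|$, we have $f_y(z)-1-\langle y,z\rangle=|y|\,(\max(G,a)-m(a))$. Also $a\le m(a)$. Hence

$$\int f_y\,d\gamma=1,\qquad 0\le f_y\le1+|\langle y,\cdot\rangle|,\qquad \|f_y-1-\langle y,\cdot\rangle\|_2=|y|s(a)\le c_p|y|^p. \tag{3.1}$$

### 3.3. The Complete Update

The increment is $A_0+\zeta$, where $\zeta$ is drawn as follows.

1. If none of the last $B_1$ values is large, $\zeta$ has density $H_+/\|H_+\|_1$ relative to $\gamma$.
2. Otherwise, write the first large one as $B_1y$. Then $\zeta$ has density $f_y$ relative to $\gamma$.

**Proposition 3.1.** *Fix $p>2$, $r$ and $\theta_0$. Apply this update to independent copies of a vector $Y$ with $|Y|\le B\log B$ and $\mathbb E|Y|^p\le\theta^p$, where $\theta\le\theta_0$. The output law is within total variation $O(B^{-r/(32p)})$ of a probability measure $(1+\xi)\,\mathcal N(\mathbb EY,I)$. Under $\mathcal N(\mathbb EY,I)$,*

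$$\mathbb E\xi^2\le(c_p^2+o(1))\eta^2,\qquad \mathbb E|\xi|^3=o(\eta^2).$$

*These estimates hold as $B\to\infty$, uniformly in $d$, $\theta$ and the law of $Y$.*

The proof is in Section 7.

## 4. Assumptions and Results

**Assumption 1.** The initial positions are independent, and under $P$ every row satisfies

$$\frac1n\sum_{j=1}^n\mathbb E\big[\,|K_t^{ij}(X_t^i,X_t^j)|^p\ \big|\ X_0,\dots,X_{t-1},X_t^i\big]\le M^p\quad\text{almost surely.}$$

Bounded forces satisfy this inequality. So do forces with no self-interaction and $|K(x,x')|\le|x'-F(x)|^{-\nu}$, for an unknown map $F$, if $0<\nu p<d$ and the initial densities are uniformly bounded. In that case $M$ depends on the time step but not on $n$.

Let $\mathcal E_p(B)$ be the infimum, over algorithms with budget $B$, of the supremum of $\mathrm{TV}(P,\hat P)$ over systems satisfying Assumption 1.

**Theorem 4.1.** *Fix $p>2$ and $\delta_0>0$. Let $n\to\infty$, with $T,d,\theta$ and the integer $B$ allowed to depend on $n$. Suppose that*

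$$\theta=O(1),\qquad n^{\delta_0}\le B\le\theta n^{1/p-\delta_0},\qquad \sqrt{nT}\,\theta^pB^{1-p}\to\lambda\in(0,\infty). \tag{4.1}$$

1. *TailRBM of fixed order $r\ge96p/\delta_0$ has error at most $\Psi(c_p\lambda)+o(1)$, uniformly under Assumption 1.*
2. *For any sequence of dimensions, $\liminf\mathcal E_p(B)\ge\Psi(c_p'\lambda)$.*
3. *If $d\to\infty$, then $\mathcal E_p(B)\to\Psi(c_p\lambda)$.*

*The lower bounds hold already for $g=0$, Gaussian initial positions, and a single kernel $K(x,x')$ shared by all pairs and times.*

For fixed $\theta$ and $T$, the last condition in (4.1) implies the others for a small $\delta_0$, since $1/(2p-2)<1/p$. The error $\mathcal E_p(B)$ is nonincreasing in $B$. Therefore the least budget giving error $\varepsilon\in(0,1)$ in every dimension is

$$(1+o(1))\left(\frac{c_p\,\theta^p\sqrt{nT}}{\Psi^{-1}(\varepsilon)}\right)^{1/(p-1)}.$$

The exponent of $n$ tends to $1/2$ as $p\downarrow2$. At $p=2$ it equals $1$ for small errors.

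**Theorem 4.2.** *Fix $\theta$, $T$ and $d$.*

1. *If $1\le p<2$ and $B\le(1-\varepsilon)(n-1)/2$ for a fixed $\varepsilon\in(0,1)$, then $\mathcal E_p(B)\to1$.*
2. *For all $n\ge2$,*
$$\mathcal E_2(B)\ge\frac{2\Phi(\theta\sqrt T/3)-1}{6}-\frac B{n-1}.$$

*Both bounds hold already for odd forces $K(x-x')$ that are almost everywhere gradients of a pair potential. For these forces direct summation is exact with budget $(n-1)/2$.*

**Theorem 4.3.** *Let $\theta\le1/2$. There is a universal constant $C$ for which CovRBM satisfies the following.*

1. *If all forces $K_t^{ij}$ are bounded by $M$, then $\mathrm{KL}(\hat P\|P)\le CnT\theta^6/B^4$ for all $B,B'\ge1$.*
2. *For one such system with $d=1$, and any $B'$, we have $\mathrm{TV}(P,\hat P)\to1$ whenever $n\to\infty$, $\log T=o(n)$ and $nT\theta^6/B^4\to\infty$.*
3. *Fix $\theta$, $T$ and $2<p\le3$, and suppose that Assumption 1 and (4.1) hold. Take $B'=B$ and replace entries of norm above $B/10$ by zero. Then $\mathrm{TV}(P,\hat P)\le C\lambda+o(1)$.*

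Part 1 shows that one extra pair of partners suffices to estimate the covariance. The proof of Theorem 4.1 rests on three ideas.

*Rare large forces.* We hide a drift of order $N^{-1/2}$ in each row, carried by entries of size comparable to $B$. Any algorithm discovers the direction of the drift in only order $\sqrt N$ rows.

*A projection and its dual.* The algorithm must compensate by exaggerating the drift in those rows. A test statistic that is bounded above limits how much this helps. We use the residual $1+\langle y,\cdot\rangle-f_y$ from (3.1), up to an affine change, which is why the constants match.

*Adding up the rows.* The errors accumulate through a likelihood ratio martingale. We compare it with the likelihood ratio of a single Gaussian shift.

## 5. Proofs of the Main Results

### 5.1. Proof of Theorem 4.1

**Upper bound.** Condition (4.1) gives $\eta\ge1/n$, so $N=O(n^2)$. The exceptional mass in Proposition 3.1 is therefore $O(n^{-3})=o(1/N)$. Apply Lemma 6.1 with $R=B\log B$, using Proposition 3.1 in each good row. This gives

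$$\mathrm{TV}(P,\hat P)\le\mathbb E_{\bar P}\Big(1-\prod_{t,i}(1+\xi_t^i)\Big)_++o(1).$$

Order the rows lexicographically. Under $\bar P$, the $\xi_t^i$ are martingale differences. Their conditional second moments are at most $(c_p^2\lambda^2+o(1))/N$, and their conditional absolute third moments are $o(1/N)$. Apply Lemma 6.2, and let $n\to\infty$ and then $v_0\to0$. This proves part 1.

**The hard family.** Fix a number $y>0$ and put

$$h=yB,\qquad q=(\theta/h)^p,\qquad Q=NB.$$

Choose an integer $L\ge n\max(Q,1/q)$, and let $k=\lfloor(1-1/n)qL\rfloor$. Divide space into slabs indexed by $\iota(x)=\lfloor x_1/\ell\rfloor$. By Lemma 6.3 we can choose $\ell\le1/(nN^2)$ so that, under any $\mathcal N(x,I)$, each residue of $\iota$ modulo $L$ has probability between $(1-1/n)/L$ and $(1+1/n)/L$.

For each $c\in\mathbb Z$, draw a uniform unit vector $u_c$ and a uniform $k$-element set $\mathcal S_c\subset\mathbb Z_L$, all independently. Define

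$$K(x,x')=h\,u_{\iota(x)}\,\mathbf 1\{x\ne x',\ \iota(x')\bmod L\in\mathcal S_{\iota(x)}\}.$$

Take $g=0$ and independent $X_0^i\sim\gamma$. Every realization satisfies Assumption 1, since $h^p(1+1/n)k/L\le\theta^p$.

**The test.** For part 2, let $\psi(z)=\operatorname{sign}z$. For part 3, let $\psi(z)=\min(z,-a)$, where $a$ attains $c_p$. Both functions are nondecreasing and have a finite supremum $\psi^*$. With the convention $0/|0|=e_1$, set

$$\chi(u,w)=\psi\big(\sqrt d\,\langle u,w/|w|\rangle\big),\qquad F=\chi(e_1,Z),\quad Z\sim\gamma.$$

Every moment of $F$ is bounded uniformly in $d$. Let $\bar\psi$, $\bar s^2$ and $\beta$ be the limits of $\mathbb EF$, $\operatorname{Var}F$ and $\mathbb E[FZ_1]$. For the sign function they are $0$, $1$ and $\sqrt{2/\pi}$. For the second function, as $d\to\infty$, they are $-m(a)$, $s(a)^2$ and $\Phi(-a)$.

Define

$$U=\frac1{\sqrt N}\sum_{t,i}\Big(\chi\big(u_{\iota(X_t^i)},W_t^i\big)-\mathbb EF\Big).$$

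Let $E_x$ be the event that $U>x$ and the $N$ positions $X_t^i$, $t<T$, occupy distinct slabs. The event depends on $K$, which is permitted when bounding total variation.

**The true system.** The slabs are distinct with probability at least $1-N^2\ell\to1$. In each row, $W_t^i=Z_t^i+\delta_t^iu$, where $u=u_{\iota(X_t^i)}$ and $n\delta_t^i/h$ counts the nonzero entries.

Given the past and $X_t^i$, this count is a sum of independent indicators with mean at least $(1-4/n)nq$. By (4.1), $nq\ge y^{-p}n^{p\delta_0}$. Chernoff's inequality and a union bound show that, with probability $1-o(1)$, every row has

$$\delta_t^i\ge\delta:=(1-1/\log n)hq.$$

Note that $\sqrt N\delta\to\lambda y^{1-p}$.

The value $\chi(u,Z+\delta u)$ is nondecreasing in $\delta$. By rotation invariance, its law given the past does not depend on $u$. On the event above, the terms $\chi(u,W_t^i)$ are therefore bounded below by i.i.d. variables with mean

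$$\mathbb E\big[Fe^{\delta Z_1-\delta^2/2}\big]=\mathbb EF+\delta\,\mathbb E[FZ_1]+O(\delta^2).$$

These variables have variance $\bar s^2+o(1)$ and bounded third moments. The Berry–Esseen theorem gives, uniformly in $K$,

$$P(E_x)\ge\Phi\Big(\frac{x_1-x}{\bar s}\Big)-o(1),\qquad x_1=\lambda y^{1-p}\beta. \tag{5.1}$$

**An arbitrary algorithm.** Strengthen the oracle so that a query $(x,x')$ reports whether $\iota(x')\bmod L\in\mathcal S_{\iota(x)}$. If so, it also reveals $u_{\iota(x)}$, and we call that slab *exposed*.

Whatever the history, a query exposes a new slab with probability at most $k/(L-Q)\le q$. The number of exposed slabs is thus stochastically dominated by a binomial variable with mean $Qq\sim\lambda y^{-p}\sqrt N$. By Chebyshev's inequality, it is at most $D=\lceil Qq+N^{1/3}\rceil$ with probability $1-o(1)$.

Condition on the replies and on the algorithm's randomness. The output is now fixed, while the directions of unexposed slabs remain independent and uniform. Suppose that the output occupies distinct slabs and that at most $D$ slabs are exposed. Then $N-D$ of the terms $\chi(u,W_t^i)$ are independent copies of $F$, whatever increments the algorithm chose. Each remaining term is at most $\psi^*$. Berry–Esseen now gives

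$$\mathbb E_K\hat P(E_x)\le\Phi\Big(\frac{x_0-x}{\bar s}\Big)+o(1),\qquad x_0=\lambda y^{-p}(\psi^*-\bar\psi). \tag{5.2}$$

**The constants.** Subtract (5.2) from (5.1) at $x=(x_0+x_1)/2$. For every algorithm, some kernel causes error at least $\Psi(\lambda\Delta)-o(1)$, where

$$\Delta=\frac{y\beta-\psi^*+\bar\psi}{y^p\,\bar s}.$$

For the sign function, $y=\frac p{p-1}\sqrt{\pi/2}$ gives $\Delta=c_p'$. For the second function, take $y=1/m(a)$. Gaussian integration by parts gives $s(a)^2=\Phi(-a)-m(a)(m(a)-a)$. Hence $\Delta=s(a)m(a)^{p-1}=c_p$. Together with part 1, this proves parts 2 and 3. ∎

### 5.2. Proof of Theorem 4.2

There are $J=T\binom n2$ triples $(t,i,j)$ with $t<T$ and $i<j$. Put $Q=NB$. Take $g=0$ and independent $X_0^i\sim\gamma$. For $\kappa>0$ and $\varsigma\in\{-1,0,1\}^{\mathbb Z_L}$, define

$$K(x,x')=n\kappa\,\varsigma_{\rho}\operatorname{sign}(x_1-x_1')\,e_1,\qquad \rho=\lfloor|x_1-x_1'|/\ell\rfloor\bmod L.$$

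This force is odd in $x-x'$ and is almost everywhere a gradient. Let $\mathcal S$ be the support of $\varsigma$. Call a triple a *hit* if its residue $\rho$ lies in $\mathcal S$.

Given the past, the first-coordinate differences of two distinct pairs have a Gaussian law with covariance at least $I$. Triples at different times can be handled by conditioning on the past of the later one. By Lemma 6.3, we can thus choose $\ell$ so that, for every $\varsigma$, the following hold under $P$:

- the residues of any one or two distinct triples have a joint law within a factor $1\pm1/(10n)$ of uniform;
- given the past and either particle of the pair, each residue has probability at most $2/L$.

Assumption 1 then holds if $2(n\kappa)^p|\mathcal S|/L\le\theta^p$.

**Part 1.** Fix $\kappa$ and a positive integer $\Lambda$. Take $L=J^3$, a uniform set $\mathcal S$ of size $\Lambda J^2$, and independent fair signs on $\mathcal S$. Since $p<2$, Assumption 1 holds for large $n$.

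Say that a hit *agrees* if $\langle W_t^i,Y_t^{ij}\rangle>0$. Let $E$ be the event that there are at least $(1-\varepsilon/3)\Lambda$ hits, their residues are distinct, and they all agree.

Under $P$, the number of hits has mean $\Lambda+o(1)$ and variance at most $\Lambda+o(1)$. Two triples share a residue with probability $O(J^2/L)=o(1)$. Two simultaneous hits share a particle with probability $O(Tn^3\Lambda^2/J^2)=o(1)$. A hit that shares no particle produces a drift of size $\kappa$, so it disagrees with probability $\Phi(-\kappa)$. Therefore

$$P(E)\ge1-\frac9{\varepsilon^2\Lambda}-\Lambda\Phi(-\kappa)-o(1).$$

The algorithm makes at most $Q\le(1-\varepsilon)J$ queries. Each finds a new element of $\mathcal S$ with conditional probability at most $|\mathcal S|/(L-Q)$. By binomial domination, it finds more than $(1-2\varepsilon/3)\Lambda$ elements with probability at most $9/(\varepsilon^2\Lambda)+o(1)$.

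Otherwise, $E$ requires at least $\varepsilon\Lambda/3$ unqueried signs to match the output. Given $\mathcal S$, the replies and the output, these signs are independent and fair. So

$$\mathbb E_K\hat P(E)\le\frac9{\varepsilon^2\Lambda}+2^{-\varepsilon\Lambda/3}+o(1).$$

Let $n\to\infty$, then $\kappa\to\infty$, and then $\Lambda\to\infty$.

**Part 2.** Take $L=J$, $|\mathcal S|=1$ and $\kappa=\theta\sqrt{J/2}/n\ge\theta\sqrt T/3$. Assumption 1 holds with $p=2$.

When the algorithm runs on the zero kernel, some residue is queried with probability at most $Q/J$. Let $\mathcal S$ consist of this residue. The output laws for its two possible signs are within total variation $Q/J$.

The corresponding true laws $P_+$ and $P_-$ agree up to the first hit. By Bonferroni's inequality, a hit occurs with probability at least $1/3$. At the first such time, select the particle with the largest first coordinate among those involved in hits. Its drift along $e_1$ is at least $\kappa$ under $P_+$ and at most $-\kappa$ under $P_-$. Testing the sign of its next move gives

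$$\mathrm{TV}(P_+,P_-)\ge\tfrac13(2\Phi(\kappa)-1).$$

The triangle inequality and $Q/(2J)=B/(n-1)$ finish the proof. ∎

### 5.3. Proof of Theorem 4.3

Fix a configuration and a row. Let $Y$ be a uniform entry and $v=B^{-1}\sum_k(Y_k-\mathbb EY)$. The centered increment is $v+(I-S)_+^{1/2}Z$. Since $v$ and $S$ are independent,

$$\mathbb Ev=0,\qquad \mathbb E(v^{\otimes2}-S)=0,\qquad \mathbb E(v\otimes S)=0.$$

Expanding the independent sums also gives

$$|\mathbb Ev^{\otimes3}|+\mathbb E|v|^4+\mathbb E(\operatorname{Tr}S)^2\le\frac C{B^2}\Big(\mathbb E|Y|^3+(\mathbb E|Y|^2)^2+\frac{\mathbb E|Y|^4}{\min(B,B')}\Big). \tag{5.3}$$

**Part 1.** Here $|v|\le1$ and $\operatorname{Tr}S\le1/2$. Lemma 6.4 and (5.3) bound the $\chi^2$ divergence in each row by $C\theta^6/B^4$. Use $\mathrm{KL}\le\chi^2$ and the chain rule.

**Part 2.** Take $g=0$, standard Gaussian initial positions, and

$$K(x,x')=\theta\,\mathbf 1\{\lfloor x'/\ell\rfloor\equiv0\bmod4\}.$$

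By Lemma 6.3, fix $\ell$ so that this set has probability in $[0.24,0.26]$ under every Gaussian of variance in $[1/2,1]$. Given the past and the batches, the next CovRBM positions are independent with such laws. By Hoeffding's inequality, the fraction $\rho_t$ of particles in the set stays in $[1/5,1/3]$ for all $t<T$, with probability $1-o(1)$.

Under CovRBM, $(W_t^i-\mu_t^i)^3$ has bounded conditional variance and conditional mean

$$\theta^3\rho_t(1-\rho_t)(1-2\rho_t)/B^2.$$

Its sum over rows is therefore at least $cN\theta^3/B^2-O_{\mathbb P}(\sqrt N)$, with $c>0$ universal. Under $P$ the sum is $O_{\mathbb P}(\sqrt N)$. This separates the laws.

**Part 3.** Apply Lemma 6.1 with $R=B/10$. In a good row, the truncated entry satisfies

$$\mathbb E|Y|^2\le2\theta^2,\qquad \mathbb E|Y|^3\le2\eta B^2,\qquad \mathbb E|Y|^4\le2\eta B^3.$$

Thus the right side of (5.3) is at most $C\eta$.

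The centered summands of $v$ and $\operatorname{Tr}S$ are bounded by $1/5$ and $1/50$. Both sums have variance $O(1/B)$, and $\mathbb E\operatorname{Tr}S=O(1/B)$. By (6.1), $|v|$ and $\operatorname{Tr}S$ have bounded moments of every order, and

$$\mathbb P(|v|>1\text{ or }\operatorname{Tr}S>1/2)=O(B^{-5})=o(1/N).$$

Replace $(v,S)$ by $(0,0)$ on this event. By Cauchy–Schwarz, the moments in Lemma 6.4 change by $O(B^{-5/2})=o(\eta)$. The modified row has $\chi^2$ divergence at most $C\eta^2$. The chain rule and Pinsker's inequality give $\mathrm{TV}(\bar P,P')\le C\lambda+o(1)$, and Lemma 6.1 concludes the proof. ∎

## 6. Technical Lemmas

We use the following inequality of Pinelis [10, Theorem 3.4]. If $\xi_k$ are independent centered vectors in a Euclidean space, with $|\xi_k|\le a$ and $\sum_k\mathbb E|\xi_k|^2\le v$, then

$$\mathbb P\Big(\Big|\sum_k\xi_k\Big|\ge x\Big)\le2\Big(\frac{ev}{ax}\Big)^{x/a}\qquad(x>0). \tag{6.1}$$

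For a cutoff $R$, let $\bar Y_t^{ij}=Y_t^{ij}\mathbf 1\{|Y_t^{ij}|\le R\}$. Let $\bar\mu_t^i$ be the row mean and $\bar P$ the path law for these truncated forces. Call a row *good* if

$$\frac1n\sum_j|\bar Y_t^{ij}|^p\le(1+1/\log n)\theta^p.$$

**Lemma 6.1.** *Suppose that Assumption 1 and (4.1) hold, with $p>2$, and that $B/10\le R\le B\log B$. Let a method start from the correct initial law and draw its increments independently given the current configuration. Suppose that in good rows their laws are uniformly within total variation $o(1/N)$ of probability measures $(1+\xi_t^i)\mathcal N(\bar\mu_t^i,I)$. Put $\xi_t^i=0$ in other rows, and let $dP'=\prod_{t,i}(1+\xi_t^i)\,d\bar P$. Then*

$$\mathrm{TV}(P,\hat P)\le\tfrac\lambda2(R/B)^{1-p}+\mathrm{TV}(\bar P,P')+o(1).$$

*Proof.* Under $P$, the entries of row $(t,i)$ are independent given the past and $X_t^i$. So $\mu_t^i-\bar\mu_t^i$ has conditional mean of norm at most $\theta^pR^{1-p}$, and total conditional variance at most $\theta^pR^{2-p}/n$. The chain rule gives

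$$\mathrm{KL}(P\|\bar P)\le\frac{N\eta^2}2\Big[(R/B)^{2-2p}+(R/B)^{2-p}\frac{B^p}{n\theta^p}\Big].$$

Since $B^p/(n\theta^p)\le n^{-p\delta_0}$, Pinsker's inequality yields $\mathrm{TV}(P,\bar P)\le\frac\lambda2(R/B)^{1-p}+o(1)$.

By Chernoff's inequality, a row fails to be good with $P$-probability at most $\exp(-n\theta^p/(3R^p\log^2n))=o(1/N)$.

Let $P''$ use the method in good rows and $\mathcal N(\bar\mu_t^i,I)$ elsewhere. Coupling row by row gives $\mathrm{TV}(P',P'')=o(1)$. The measures $P''$ and $\hat P$ coincide on paths whose rows are all good. Hence

$$\mathrm{TV}(P,\hat P)\le\mathrm{TV}(P,P'')+P(\text{some row is not good}).$$

Now apply the triangle inequality through $\bar P$ and $P'$. ∎

The next lemma is a Lindeberg comparison, in the spirit of the composition limit theorem of [3].

**Lemma 6.2.** *Let $\xi_1,\dots,\xi_N\ge-1$ be martingale differences. Suppose that their conditional second moments are at most $V/N$ and their conditional absolute third moments are at most $\epsilon/N$. For every $v_0>0$,*

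$$\mathbb E\Big(1-\prod_k(1+\xi_k)\Big)_+\le\Psi\big(\sqrt{V+v_0}\big)+C(v_0)\,(\epsilon+V^2/N).$$

*Proof.* For $x\ge0$, let $u(x,v)=\mathbb E(1-xe^{\sqrt vG-v/2})_+$. This function is convex in $x$ and satisfies

$$u(x,v)\ge(1-x)_+,\qquad u(1,v)=\Psi(\sqrt v),\qquad u_v=\tfrac12x^2u_{xx}\ge0.$$

In the variable $\log x$, it is a Gaussian smoothing of a bounded function. Thus $u_{vv}$ and $x^k\partial_x^ku$, $k\le3$, are bounded for $v\ge v_0$. For all $\xi\ge-1$,

$$u(x(1+\xi),v)\le u(x,v)+xu_x\xi+u_v\xi^2+C|\xi|^3.$$

This follows from Taylor's theorem if $|\xi|\le1/2$, and from boundedness otherwise. With $L_k=\prod_{j\le k}(1+\xi_j)$, we obtain

$$\mathbb Eu(L_k,v)\le\mathbb Eu(L_{k-1},v+V/N)+C(\epsilon/N+V^2/N^2).$$

Iterate, starting from $k=N$ and $v=v_0$. ∎

**Lemma 6.3.** *Let $k\in\{1,2\}$, and let $X$ be a Gaussian vector in $\mathbb R^k$ with covariance at least $I/2$, or the coordinatewise absolute value of one. Each value of $(\lfloor X_j/\ell\rfloor\bmod L)_{j\le k}$ has probability within $CL\ell$ of $L^{-k}$.*

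*Proof.* The density $f$ satisfies $\int|\nabla f|\le C$ on its domain, which is $\mathbb R^k$ or the positive orthant. The set with residue vector $\rho\in\{0,\dots,L-1\}^k$ is the translate by $\ell\rho$ of the set with residue zero. Their probabilities differ by at most $\ell|\rho|\int|\nabla f|$. ∎

**Lemma 6.4.** *Let $(v,S)$ be random and independent of $Z\sim\gamma$, with $|v|\le1$, $S\succeq0$ and $\operatorname{Tr}S\le1/2$. The density $f$ of $v+(I-S)^{1/2}Z$ relative to $\gamma$ satisfies*

$$\|f-1\|_2\le C\Big(|\mathbb Ev|+|\mathbb E(v^{\otimes2}-S)|+|\mathbb Ev^{\otimes3}|+|\mathbb E(v\otimes S)|+\mathbb E|v|^4+\mathbb E(\operatorname{Tr}S)^2\Big).$$

*Proof.* Let $f_{v,S}$ be the density of $\mathcal N(v,I-S)$ relative to $\gamma$. Gaussian integration gives

$$\|f_{v,S}\|_2^2=\det(I-S^2)^{-1/2}e^{\langle v,(I+S)^{-1}v\rangle}\le4,$$

$$\int e^{\langle u,z\rangle-|u|^2/2}f_{v,S}(z)\,d\gamma(z)=e^{\langle u,v\rangle-\langle u,Su\rangle/2}.$$

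By the second identity, the Hermite components of degrees one, two and three have coefficient tensors $v$, $v^{\otimes2}-S$ and the symmetrization of $v^{\otimes3}-3v\otimes S$. It also shows that the component of degree $k$ scales by $\rho^k$ under $(v,S)\mapsto(\rho v,\rho^2S)$.

Take $\rho=\max(|v|,\sqrt{2\operatorname{Tr}S})\le1$. If $\rho>0$, apply the norm bound to $(v/\rho,S/\rho^2)$. The sum of the components of degree at least four then has norm at most $2\rho^4$. This is also true if $\rho=0$. Average over $(v,S)$. ∎

## 7. The Sharp One-Step Estimate

We prove Proposition 3.1. Write $\mathbb EY=\mu_s+\mu_l$, where $\mu_s=\mathbb E[Y\mathbf 1\{|Y|\le\tau B\}]$.

**The first branch.** Each $A_k-\mu_s$ is a sum of independent centered vectors of norm at most $2\sqrt\tau$, with total variance at most $\theta^2/b$. For large $B$, inequality (6.1) gives

$$\mathbb P(|A_k-\mu_s|>\tau^{1/4})\le2\exp(-\tau^{-1/4}/2). \tag{7.1}$$

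Since $|A_k-\mu_s|\le2B$, it follows that $\mathbb E|A_k-\mu_s|^j=O(\tau^{j/4})$ for each fixed $j$.

The function $\partial_{V_1}\cdots\partial_{V_k}\phi/\phi$ is multilinear in the $V_j$. It is a polynomial in the quantities $\langle V_j,z\rangle$ and $\langle V_j,V_{j'}\rangle$. Its $L^{r+1}(\gamma)$ norm is therefore at most $C_r\prod_j|V_j|$. As $H_-\le|H-1|^{r+1}$, Hölder's inequality gives

$$\mathbb E\big\|H_+/\|H_+\|_1-H\big\|_1\le2\,\mathbb E\|H_-\|_1=O(\tau^{(r+1)/4}).$$

Given $A_0$, the $V_k$ are independent with mean $\nu=\mu_s-A_0$. Thus $\mathbb E[H\mid A_0]\phi$ is the Taylor polynomial of degree $r$ in $\nu$ of $\phi(\cdot-\nu)$. By the integral form of the remainder, their distance in $L^1(dz)$ is at most $C_r|\nu|^{r+1}$.

The first branch therefore has law within $O(\tau^{(r+1)/4})=O(B^{-r/(32p)})$ of $\mathcal N(\mu_s,I)$. The choice of branch is independent of the blocks, so we may replace this branch by that Gaussian.

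**The second branch.** Replace $A_0$ in this branch by $\mu_s+e$, where

$$e=(A_0-\mu_s)\mathbf 1\{|A_0-\mu_s|\le1\}.$$

By (7.1), the cost is smaller than every inverse power of $B$. Also $\mathbb E|e|\le\theta/\sqrt b$. These two replacements define the probability measure in the proposition.

If large values have probability zero, we are done. Otherwise let $y$ have the law of $Y/B_1$ conditioned on $Y$ being large, independently of $e$. Let $\pi$ be the probability of the second branch, and set

$$w=B_1\mathbb P(|Y|>\tau B),\qquad \omega=\eta\tau^{-p-1}.$$

For large $B$,

$$w\le\eta\tau^{-p},\qquad 0\le w-\pi\le w^2,\qquad |y|\le1/\tau,\qquad \mu_l=w\,\mathbb Ey,\qquad|\mu_l|\le\omega.$$

Since $\eta=O(1/B)$, $\tau^{-p-1}\le B^{3/16}$ and $b\ge B^{31/32}$, we have

$$\omega^2=o(\eta),\qquad \omega\,\mathbb E|e|=o(\eta),\qquad \omega^3=o(\eta^2). \tag{7.2}$$

**Comparing the densities.** Translate by $-\mu_s$, and write $\mathsf E_x(z)=\exp(\langle x,z\rangle-|x|^2/2)$. Relative to $\gamma$, the modified output and the target have densities

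$$f=1-\pi+\pi\,\mathbb E\big[f_y(\cdot-e)\mathsf E_e\big],\qquad f_*=\mathsf E_{\mu_l}.$$

The function $f_y$ is $|y|$-Lipschitz. With (3.1) and Hölder's inequality, this gives

$$\|f_y-1\|_6\le C/\tau,\qquad \|f_y(\cdot-e)\mathsf E_e-f_y\|_6\le C|e|/\tau.$$

Moreover, $\|f_*-1-\langle\mu_l,\cdot\rangle\|_6\le C\omega^2$. Consequently

$$f-f_*=w\,\mathbb E\big[f_y-1-\langle y,\cdot\rangle\big]+\mathcal R,\qquad \|\mathcal R\|_6\le C(\omega^2+\omega\,\mathbb E|e|)=o(\eta).$$

By (3.1), the main term has $L^2(\gamma)$ norm at most

$$c_p\,w\,\mathbb E|y|^p\le c_p\theta^pB_1^{1-p}=(c_p+o(1))\eta.$$

The same decomposition gives $\|f-f_*\|_6\le C\omega$.

Finally, set $\xi=f/f_*-1$. Cauchy–Schwarz and (7.2) yield

$$\int\xi^2f_*\,d\gamma\le\|f-f_*\|_2^2+\|f-f_*\|_4^2\,\|f_*^{-1}-1\|_2\le(c_p^2+o(1))\eta^2,$$

$$\int|\xi|^3f_*\,d\gamma\le\|f-f_*\|_6^3\,\|f_*^{-2}\|_2=O(\omega^3)=o(\eta^2).\qquad∎$$
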